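# Enforcing Honeycomb Inequalities in Polynomial Time When Few Required Components Are Divided

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting-plane algorithms for the Mixed General Routing Problem look for violated K-C, K-C$_{02}$, Honeycomb and Honeycomb$_{02}$ inequalities by heuristics. We ask whether the bound given by these inequalities can be reached in polynomial time without finding them. We consider *pendant* honeycombs, in which the parts of the divided sets are leaves of the skeleton, so that no sequential lifting is needed. For every fixed $d$, we give a relaxation with polynomial-time separation and optimization that satisfies all the pendant Honeycomb inequalities and all the Honeycomb$_{02}$ inequalities dividing at most $d$ required components. The number of parts and the size of the skeleton are unrestricted. If every vertex meets an even number of required links, one linear program of polynomial size implies all the pendant standard Honeycomb inequalities, however many components they divide. Without this assumption no such program exists in general, even for $d=1$.

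**Key Words:** Polyhedral Combinatorics, Mixed General Routing Problem, Honeycomb Inequalities, Separation, Extended Formulations.

## 1 Introduction

Exact methods for routing problems depend on strong linear relaxations, and a family of valid inequalities helps only if it can be imposed efficiently. This paper concerns the *Mixed General Routing Problem* (MGRP), which asks for a cheapest closed walk through prescribed edges, arcs and vertices of a mixed graph. Its special cases include the Rural Postman Problem and the undirected General Routing Problem (GRP).

Corberán & Sanchis (1994, 1998) introduced the K-C inequalities and their generalization, the Honeycomb inequalities, for undirected graphs. Corberán, Romero & Sanchis (2003) began the study of the MGRP polyhedron and described the asymmetric K-C$_{02}$ inequalities. Corberán, Mejía & Sanchis (2005) extended the Honeycomb inequalities to mixed graphs, introduced the Honeycomb$_{02}$ inequalities, and showed that the four families are computationally useful. Their separation procedures select a required component, divide it into parts, and guess a tree joining these parts to the other components.

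These procedures are heuristic, as are the honeycomb procedures of Corberán, Letchford & Sanchis (2001) and Corberán, Plana & Sanchis (2007). The closest exact results we know of are those of Letchford (1997), for a subclass of the Path-Bridge inequalities, and Carr (1997), for Traveling Salesman inequalities with a fixed number of handles and teeth. We have found no polynomial-time method in the literature that enforces honeycombs of unbounded size, even when a single component is divided.

We therefore ask whether these inequalities can be enforced without choosing the parts or the tree. The idea of replacing a family by a larger and more tractable one is known from comb inequalities. Their exact separation is NP-hard (Finet & Drouin-Touchette, 2026), while superclasses can be separated for planar supports (Letchford, 2000) and for simple combs (Fleischer, Letchford & Lodi, 2006).

Call a honeycomb *pendant* if its parts are leaves of its tree. This covers all K-C, K-C$_{02}$ and Honeycomb$_{02}$ inequalities. It also covers all the Honeycomb facets with one divided set given by Corberán, Mejía & Sanchis (2005). For a graph with $n$ vertices, $m$ links and $p$ required components, we prove the following.

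- The pendant Honeycomb inequalities and the Honeycomb$_{02}$ inequalities that divide at most $d$ components are all satisfied by a relaxation that can be separated and optimized in $n^{O(d)}$ times polynomial time (Theorem 3).
- If no vertex meets an odd number of required links, a linear program of size $O(pnm)$ implies all the pendant standard Honeycomb inequalities. With $k$ such vertices, size $k^{O(k)}pnm$ suffices (Theorem 4).
- Size $2^{\Omega(k)}$ can be necessary, already for K-C inequalities that divide one component (Theorem 5).

The cuts produced by these relaxations are valid for the MGRP, but need not be honeycombs themselves.

Section 2 fixes the notation, and Section 3 writes the inequalities in terms of cuts. Section 4 introduces the relaxation. Sections 5 and 6 treat one and several divided sets, respectively. Section 7 studies formulations of polynomial size.

## 2 Problem definition and notation

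Let $G=(V,E,A)$ be a strongly connected mixed graph without loops. Its edges and arcs are called *links*, and some links are *required*. We use the usual normal form, in which all vertices and all edges are required. In particular, a non-required edge is replaced by two opposite arcs, so the undirected GRP is included.

The *R-sets* $V_1,\dots,V_p$ are the vertex sets of the connected components of the graph formed by $V$ and the required links. We write $\delta(S)$ for the links with exactly one end in $S$, $(S:S')$ for the links between $S$ and $S'$, and $A(S:S')$ for the arcs from $S$ to $S'$. In a digraph, $\delta^+(S)$ is the set of arcs leaving $S$.

A vertex is *R-odd* if it meets an odd number of required links. Let $O$ be the set of R-odd vertices. A set $S$ is *even* if $|S\cap O|$ is even. Every R-set is even.

A *tour* is a closed walk that visits every vertex and traverses every required link. Counting the traversals of each link, and subtracting one for each required link, gives a *semitour* $x\in\mathbb Z_+^{E\cup A}$. Every semitour satisfies

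$$x(\delta(S))\equiv |S\cap O| \pmod 2,\qquad \forall S\subseteq V. \tag{1}$$

The convex hull of the semitours is denoted by MGRP$(G)$.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of variables and constraints. We will use the following result of Grötschel, Lovász & Schrijver (1988, Lemma 6.2.4 and Theorem 6.4.9). For rational polyhedra described by inequalities, or equivalently by generators, each of polynomial encoding length, linear optimization and separation are polynomially reducible to each other.

## 3 Honeycomb inequalities

A *pendant configuration* consists of:

H1) a partition of $V$ into sets $A_1,\dots,A_K$, each a union of R-sets, and an integer $L$ with $1\le L<K$;

H2) for each $i\le L$, a partition of $A_i$ into at least two even sets, called *parts*, which the required links join into a connected graph;

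H3) a tree $T$, the *skeleton*, whose nodes are the parts and the sets $A_{L+1},\dots,A_K$, and in which every part is a leaf.

Corberán, Mejía & Sanchis (2005) impose further conditions, such as strong connectivity of the nodes. These only make the class smaller, and we do not need them. Their standard honeycombs may also have parts that are not leaves. For $L=1$, however, such a part makes $A_1$ a cut node of the graph obtained from $T$ by identifying the parts, which their facet theorem excludes.

Let $\mathrm{dist}$ denote distance in $T$. The (standard) *Honeycomb inequality* is

$$F(x)\ge 2(K-1), \tag{2}$$

where a link inside a node has coefficient $0$. A link between different nodes $B,B'$ has coefficient $\mathrm{dist}(B,B')-2$ if they are parts of the same $A_i$, and $\mathrm{dist}(B,B')$ otherwise.

For a *Honeycomb$_{02}$ inequality*, $L=1$ and each part has type $\mathcal O$ or $\mathcal I$. The inequality again has the form (2), with the following coefficients between different nodes.

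- A link between two parts has coefficient $\mathrm{dist}-2$ if their types agree, and $\mathrm{dist}-1$ otherwise.
- Any other such link is an arc, and its coefficient is the length of the corresponding directed path in $T$. A step out of a part of type $\mathcal O$ has length $0$, a step into such a part has length $2$, and all other steps have length $1$.

The K-C and K-C$_{02}$ inequalities are the cases in which $T$ is a path between two parts.

An R-set is *divided* if it meets more than one part. By H2, each of $A_1,\dots,A_L$ contains a divided R-set.

Deleting the parts from $T$ leaves a tree $T^\circ$ with $K-L$ nodes, whose union we denote by $W$. For an edge $e$ of $T^\circ$, let $S_e$ be the union of the nodes on one side of $e$ in $T$. In a Honeycomb$_{02}$ configuration, let $X$ and $Y$ be the unions of the parts of type $\mathcal O$ and $\mathcal I$, respectively.

The next lemma is a variant of the skeleton graph computation of Corberán, Mejía & Sanchis (2005).

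**Lemma 1** *For both families,*

$$F(x)=\sum_{e\in T^\circ}x(\delta(S_e))+g(x), \tag{3}$$

*where $g(x)=\sum_{i=1}^L x(\delta(A_i))$ in the standard case, and $g(x)=x(\delta(Y))+2x(A(W:X))$ in the Honeycomb$_{02}$ case.*

**Proof:** The first sum counts each link once for every edge of $T^\circ$ on its path in $T$. In the standard case, what remains of its coefficient is $1$ between a part and $W$, $2$ between parts of different sets $A_i$, and $0$ otherwise. In the Honeycomb$_{02}$ case, what remains is $1$ on $\delta(Y)$, $2$ on $A(W:X)$, and $0$ otherwise. ♦

Note that all coefficients are nonnegative. The standard inequality with $L=1$ is obtained from the second formula by taking $X=\emptyset$.

## 4 The ear relaxation

As an illustration, consider a K-C configuration with $K=3$, whose skeleton comes from opposite arcs along a path $u,s,t,v$. The vector with value $1/2$ on these six arcs, and $0$ elsewhere, has $F(x)=3<4$. It consists of half a walk from $u$ to $v$ and half a walk back. In a tour, a walk from $u$ to $v$ crosses an even cut, and (1) then forces a second crossing. To express this linearly, we record the ends of the walk that visits each R-set, and impose parity separately for each possible choice of ends.

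Let $U$ be a union of R-sets with $\emptyset\ne U\ne V$. Form a digraph $D$ from $G$ by replacing each edge by two opposite arcs, shrinking each R-set outside $U$ into one vertex, and deleting loops. The shrunk vertices are called *terminals*.

A tour defines a closed walk in $D$, which we cut at every visit to $U$. Each required link inside $U$ occurs as a piece with one arc, and we discard one such piece for each of these links. The remaining pieces are the *ears*. An ear from $a$ to $b$ is said to have the *pair* $q=(a,b)\in U\times U$, where $a=b$ is allowed.

Regard the pairs as the edges of an undirected multigraph on $U$. A *join* is a vector $z\in\mathbb Z_+^{U\times U}$ with $z(\delta(Z))\equiv|Z\cap O|\pmod 2$ for all $Z\subseteq U$. Each $v\in U$ occurs $x(\delta(\{v\}))$ times as an end of an ear. Hence, by (1), the numbers of ears with each pair form a join.

For $y\in\mathbb Z_+^{U\times U}$, let

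$$J(y)=\mathrm{conv}\{z:\ z\text{ is a join and } z\ge y\}+\mathbb R_+^{U\times U}.$$

The theorem of Edmonds & Johnson (1973) on the dominant of the join polytope, applied to $z-y$, says that $J(y)$ is described by $z\ge y$ and

$$(z-y)(\delta(Z))\ge1\quad\text{whenever } |Z\cap O|+y(\delta(Z))\text{ is odd}. \tag{4}$$

These inequalities can be separated in polynomial time by a minimum odd cut computation (Padberg & Rao, 1982).

An *assignment* $\alpha$ is a map from a set of at most three terminals to $U\times U$. Let $\chi^\alpha$ be the 0/1 incidence vector of its image. With each $\alpha$ we associate a nonnegative vector of variables $\xi_\alpha$. It consists of a number $\lambda_\alpha$, a vector $z_\alpha$ on the pairs, and a vector $w_\alpha^q$ on the arcs of $D$ for each pair $q$. The *ear system* is formed by the following constraints.

E1) For $q=(a,b)$, the vector $w^q_\alpha$ is a flow of value $z_{\alpha,q}$ from $a$ to $b$. If $a=b$, it is a circulation.

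E2) If $\alpha(t)=q=(a,b)$, then $w^q_\alpha(\delta^+(S))\ge\lambda_\alpha$ for every vertex set $S$ of $D$ with $t\in S$ and $a,b\notin S$.

E3) $z_\alpha\ge\lambda_\alpha\chi^\alpha$, and $(z_\alpha-\lambda_\alpha\chi^\alpha)(\delta(Z))\ge\lambda_\alpha$ whenever $|Z\cap O|+\chi^\alpha(\delta(Z))$ is odd.

E4) $\lambda_\emptyset=1$. If $\alpha$ is defined on at most two terminals and $t$ is another terminal, then $\xi_\alpha=\sum_q\xi_{\alpha\cup\{t\mapsto q\}}$.

Constraints E4 are consistency equations of the kind introduced by Sherali & Adams (1990). When $\lambda_\alpha>0$, E3 says that $z_\alpha/\lambda_\alpha\in J(\chi^\alpha)$.

Put $w=\sum_q w^q_\emptyset$. We say that $x\in\mathbb R_+^{E\cup A}$ *covers* the solution if each $x_f$ is at least the total value of $w$ on the arcs of $D$ arising from the link $f$.

**Lemma 2** *Every semitour covers a solution of the ear system in which $z_\emptyset$ counts the ears of a corresponding tour. The system has polynomially many variables and can be separated in polynomial time.*

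**Proof:** Let $z_q$ be the number of ears with pair $q$, and let $w^q$ count their traversals of each arc. For each terminal $t$, choose an ear that visits $t$, and let $\varepsilon(t)$ be its pair. Set $\xi_\alpha=(1,z,(w^q))$ if $\alpha$ is a restriction of $\varepsilon$, and $\xi_\alpha=0$ otherwise.

Then E1 and E4 are clear. E2 holds because the ear chosen for $t$ must leave $S$, and E3 holds because $z$ is a join. The ears use each link that survives in $D$ exactly as often as the semitour does.

There are $O(p^3|U|^8m)$ variables. E2 is separated by minimum cuts and E3 by minimum odd cuts. The other constraints are polynomial in number. ♦

Now fix a pendant configuration and a solution of the ear system, where $U$ is the union of the divided R-sets. Every node of $T$ can be viewed as a set of vertices of $D$. Every part meets $U$ in an even set, since the rest of the part is a union of R-sets.

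For a pair $q$, let $P(q)$ be the path in $T^\circ$ between the neighbours of the parts containing its two ends. This path may be a single node. For an edge $e$ of $T^\circ$, define

$$\sigma_e(z)=\sum_{q:\ e\in P(q)}z_q=z(\delta(S_e\cap U)).$$

If $z$ is a join, $\sigma_e(z)$ is even.

Choose a terminal $t_B$ in each node $B$ of $T^\circ$, and write $[B\to q]$ for the assignment $t_B\mapsto q$. By E4, $\sum_q\lambda_{[B\to q]}=1$. Let

$$\rho_B=\sum_{q:\ B\in P(q)}\lambda_{[B\to q]}.$$

**Lemma 3** *If $x$ covers the solution, then*

$$F(x)\ \ge\ 2(K-L)+\sum_e\sigma_e(z_\emptyset)+\sum_q g(w^q_\emptyset)-2\sum_B\rho_B. \tag{5}$$

**Proof:** Fix $q=(a,b)$. If $e\in P(q)$, then $S_e$ separates $a$ from $b$, and E1 gives $w^q_\emptyset(\delta(S_e))\ge z_{\emptyset,q}$.

The other edges of $T^\circ$ correspond one-to-one to the nodes $B\notin P(q)$, where $B$ is the end of the edge farther from $P(q)$. The side $S$ of this edge that contains $B$ contains neither $a$ nor $b$. By E4, E1 and E2,

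$$w^q_\emptyset(\delta(S))\ge w^q_{[B\to q]}(\delta(S))=2w^q_{[B\to q]}(\delta^+(S))\ge2\lambda_{[B\to q]}.$$

Summing over all edges and pairs gives

$$\sum_e w(\delta(S_e))\ge\sum_e\sigma_e(z_\emptyset)+2\sum_B(1-\rho_B).$$

The result follows from Lemma 1. ♦

## 5 Honeycomb and Honeycomb$_{02}$ inequalities with $L=1$

It remains to compensate the last term of (5). The difficulty comes from the Honeycomb$_{02}$ inequalities. An ear through $W$ whose ends have the same type contributes at least $2$ to $g$, but an ear from $X$ to $Y$ may contribute only $1$. Parity supplies the missing unit, possibly at a distant place in the skeleton. The next lemma moves this unit along the tree by rules that involve only three nodes at a time.

Colour each part $0$ or $1$, and give each vertex of $U$ the colour of its part. There are then two *kinds* of pairs, *monochromatic* and *bichromatic*.

**Lemma 4** *For each pair $q$, let $g_q$ be a linear form such that, for every assignment $\alpha$:*

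(a) *$g_q(\xi_\alpha)\ge0$;*

(b) *$g_q(\xi_\alpha)\ge z_{\alpha,q}$ if $q$ is bichromatic;*

(c) *$g_q(\xi_\alpha)\ge2\lambda_\alpha$ if $q$ is monochromatic and $\alpha(t)=q$ for some terminal $t$ in $W$.*

*Then*

$$\sum_e\sigma_e(z_\emptyset)+\sum_q g_q(\xi_\emptyset)\ \ge\ 2\sum_B\rho_B. \tag{6}$$

**Proof:** We distribute the left-hand side among the nodes of $T^\circ$. The amounts are linear forms in a generic vector $\xi=(\lambda,z,(w^q))$.

**a) The shares.**

Let $\nu_B(r)\in\{0,1,2\}$ be the number of ends of the pair $r$ that lie in parts adjacent to $B$. Node $B$ receives

$$h_B=\tfrac12\sum_r\nu_B(r)\,g_r,$$

so that $\sum_Bh_B=\sum_rg_r$.

Let $e=BB'$ be an edge of $T^\circ$. Seen from $B$, a pair whose path contains $e$ has a *near* end and a *far* end. For two such pairs $q,r$, define

$$\theta_{B,e}(q,r)=\begin{cases}+1/2&\text{if their far ends differ in colour and their near ends agree,}\\ -1/2&\text{if their near ends differ in colour and their far ends agree,}\\ 0&\text{otherwise.}\end{cases}$$

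Then $\theta_{B',e}=-\theta_{B,e}$, and $\theta_{B,e}(q,r)=0$ exactly when $q$ and $r$ are of the same kind. Put

$$\ell_{B,e}(q)=\sum_{r:\ e\in P(r)}\left(\tfrac12+\theta_{B,e}(q,r)\right)z_r.$$

For an arbitrary pair $q$, let $\kappa_e(q)$ be the sum of $z_r$ over the pairs $r$ with $e\in P(r)$ whose kind is opposite to that of $q$.

When $B$ is assigned $q$ and $B'$ is assigned $q'$, the *share* of $B$ in $e$ is

$$s_{B,e}(q,q')=\begin{cases}
\kappa_e(q)/2& \text{if } e\notin P(q), &\text{(S1)}\\
\sigma_e-\kappa_e(q')/2& \text{if } e\in P(q),\ e\notin P(q'),&\text{(S2)}\\
\sigma_e/2+\lambda\,\theta_{B,e}(q,q')& \text{if } e\in P(q),\ e\in P(q'),\ q\ne q',&\text{(S3)}\\
\ell_{B,e}(q)& \text{if } e\in P(q),\ q=q'.&\text{(S4)}
\end{cases}$$

All coefficients of $z$ are nonnegative. The shares themselves are nonnegative at $\xi_{[B\to q,B'\to q']}$, since E3 gives $\sigma_e\ge2\lambda$ in case S3. Moreover,

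$$s_{B,e}(q,q')+s_{B',e}(q',q)\le\sigma_e. \tag{7}$$

Indeed, if both shares are of type S1, each is at most $\sigma_e/2$. In the other cases (7) is an identity.

**b) The share in an edge of $P(q)$.**

Suppose that $e\in P(q)$, $\lambda=1$, and $z$ is a join with $z_q,z_{q'}\ge1$. We claim that

$$s_{B,e}(q,q')\ \ge\ \min\{3/2,\ \ell_{B,e}(q)\}\ \ge\ 1/2. \tag{8}$$

The second inequality follows from the term $r=q$ of $\ell_{B,e}(q)$. The first is trivial in case S4.

In cases S2 and S3, recall that $\sigma_e$ is positive and even. If $\sigma_e\ge4$, the share is at least $3/2$. Suppose $\sigma_e=2$. The two units then belong to $q$ and to a pair $r$, possibly equal to $q$, and $\ell_{B,e}(q)=1+\theta_{B,e}(q,r)$.

- In case S3 we have $r=q'$, and the share equals $\ell_{B,e}(q)$.
- In case S2, if $q$ and $r$ are of the same kind, the share is at least $1=\ell_{B,e}(q)$.
- In case S2, if they are of different kinds, then $\kappa_e(q')=1$ and the share is $3/2$.

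This proves (8).

**c) The inequality at a node.**

Let $B\in P(q)$. An edge of $T^\circ$ at $B$ is called *main* if it belongs to $P(q)$, and *lateral* otherwise. Each end of $q$ lies either in a part adjacent to $B$ or beyond its own main edge. Hence there are $2-\nu_B(q)$ main edges.

Let $\alpha$ assign $q$ to $B$, and arbitrary pairs to the neighbours of $B$ across main edges. It involves at most three terminals. It determines all the shares of $B$, because S1 does not depend on $q'$. We claim that

$$h_B+\sum_{e\ni B}s_{B,e}\ \ge\ 2\lambda\qquad\text{at }\xi_\alpha. \tag{9}$$

Let $\beta=\nu_B(q)$ if $q$ is monochromatic, and $\beta=0$ otherwise. By hypotheses (a)–(c), at $\xi_\alpha$ we have

$$h_B\ \ge\ h'_B:=\beta\lambda+\tfrac12\sum_{r\text{ bichromatic}}\nu_B(r)z_r.$$

We prove (9) with $h'_B$ in place of $h_B$. Its left-hand side then depends only on $\lambda$ and $z$, with nonnegative coefficients for $z$. Thus it holds if $\lambda=0$. By E3, it remains to check it when $\lambda=1$ and $z$ is a join with $z\ge\chi^\alpha$.

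Each end of $q$ contributes at least $1/2$, either through its main edge, by (8), or through $h'_B$. So we are done if some main edge has a share of at least $3/2$. Otherwise, by (8), every main edge has a share of at least $\ell_{B,e}(q)$. It then suffices to prove

$$\beta+\sum_{r:\ B\in P(r)}\pi(r)z_r\ge2, \tag{10}$$

where $\pi(r)$ is the sum of the following payments over the two ends of $r$.

| Position of the end of $r$ | Payment |
|---|---|
| in a part adjacent to $B$ | $1/2$ if $r$ is bichromatic, otherwise $0$ |
| beyond a lateral edge | $1/2$ if $r$ and $q$ are of different kinds, otherwise $0$ |
| beyond a main edge $e$ | $1/2+\theta_{B,e}(q,r)$ |

*(c.1) The pair $q$ is monochromatic.* We show that $\pi(r)$ is at least half the number of main edges in $P(r)$. This is clear if $r$ is monochromatic, or if $P(r)$ has no main edge.

Let $r$ be bichromatic. If $P(r)$ has one main edge, the end of $r$ that is not beyond it pays $1/2$. If $P(r)$ has two main edges, the end of $r$ whose colour differs from that of $q$ pays $1$.

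Every main edge has $\sigma_e\ge2$. Hence the left-hand side of (10) is at least

$$\nu_B(q)+\sum_{e\text{ main}}\sigma_e/2\ \ge\ 2.$$

*(c.2) The pair $q$ is bichromatic.* Define $\varphi:U\to\{0,\frac12,1\}$ as follows.

- In a part adjacent to $B$, $\varphi$ is the colour of that part.
- Beyond a main edge, $\varphi$ is the colour of the end of $q$ that lies beyond that edge.
- Beyond a lateral edge, $\varphi=1/2$.

Let $Z_1=\{\varphi\ge1/2\}$ and $Z_2=\{\varphi=1\}$. Each is the intersection of $U$ with a union of parts, so it is even. Each separates the two ends of $q$. Therefore

$$\sum_{r=(u,v)}|\varphi(u)-\varphi(v)|\,z_r=\tfrac12z(\delta(Z_1))+\tfrac12z(\delta(Z_2))\ge2. \tag{11}$$

If $B\notin P(r)$, both ends of $r$ lie beyond the same edge at $B$, and its term in (11) vanishes.

If $B\in P(r)$, let $c\in\{0,\frac12,1\}$ be the mean colour of the two ends of $r$. Then each end $u$ pays exactly $|\varphi(u)-c|$:

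- If $c=1/2$, the payment is $0$ beyond a lateral edge and $1/2$ elsewhere.
- If $c\in\{0,1\}$, the payment is $0$ in an adjacent part and $1/2$ beyond a lateral edge. Beyond a main edge it is $0$ when $\varphi(u)=c$, and $1$ otherwise.

By the triangle inequality, $\pi(r)\ge|\varphi(u)-\varphi(v)|$. So (11) implies (10), and (9) is proved.

**d) Summation.**

Fix $B$ and $q$ with $B\in P(q)$, and sum (9) over all the pairs assigned to the neighbours across main edges. By E4,

$$h_B(\xi_{[B\to q]})+\sum_{e=BB'}\ \sum_{q'}s_{B,e}(q,q')\big(\xi_{[B\to q,\,B'\to q']}\big)\ \ge\ 2\lambda_{[B\to q]}. \tag{12}$$

For a lateral edge, we have used again that the share does not depend on $q'$. Its value at $\xi_{[B\to q]}$ therefore equals the displayed sum over $q'$.

If $B\notin P(q)$, the left-hand side of (12) is nonnegative. We now sum the left-hand sides over all $B$ and $q$. The total is at least $2\sum_B\rho_B$. By (7) and E4, it is at most the left-hand side of (6). ♦

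**Theorem 1** *If $x$ covers a solution of the ear system for $U$, then $x$ satisfies every pendant Honeycomb inequality with $L=1$, and every Honeycomb$_{02}$ inequality, whose divided R-sets have union $U$.*

**Proof:** Take $X=\emptyset$ in the standard case. Colour the parts by their types, and let

$$g_q=g(w^q)=w^q(\delta(Y))+2w^q(A(W:X)).$$

Condition (a) of Lemma 4 is clear. Condition (b) follows from E1, since $Y$ separates the ends of a bichromatic pair.

For (c), let $\alpha(t)=q$ with $t$ in $W$. If both ends of $q$ lie in $Y$, then E1 and E2, with $S=X\cup W$, give $w^q_\alpha(\delta(Y))\ge2\lambda_\alpha$. If both lie in $X$, then E2 with $S=W\cup Y$ gives

$$w^q_\alpha(A(W:X))+w^q_\alpha(\delta^+(Y))\ge\lambda_\alpha,$$

while E1 gives $w^q_\alpha(\delta(Y))=2w^q_\alpha(\delta^+(Y))$. So (c) holds in both cases.

Combining (5) and (6), we obtain $F(x)\ge2(K-1)$. ♦

## 6 Honeycomb inequalities with several divided sets

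When $L>1$, another $2(L-1)$ units are needed. They come from the ears that join different divided sets. If there are many such ears, they provide enough slack. If there are few, they can be listed.

Let $U_1,\dots,U_L$ be disjoint nonempty unions of R-sets, with union $U\ne V$. A pair is *transversal* if its ends lie in different sets $U_i$. A *pattern* is a vector $y\in\mathbb Z_+^{U\times U}$, supported on transversal pairs, such that:

- the sum of its entries is less than $4(L-1)$, and
- the multigraph that it defines on the nodes $U_1,\dots,U_L$ is connected and has even degrees.

We consider the following *branches*. Each consists of the ear system for $U$ and some further constraints.

- The *large branch* requires that the sum of $z_{\emptyset,q}$ over the transversal pairs is at least $4(L-1)$.
- The *branch of a pattern $y$* requires that $z_\emptyset\in J(y)$, and that $z_{\emptyset,q}=y_q$ for every transversal pair $q$.

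The transversal ears of a tour connect $U_1,\dots,U_L$, because the tour visits all these sets and no discarded piece joins two of them. The degrees are even because each $U_i$ is even. Hence, by Lemma 2, every semitour covers a solution of some branch. For $L=1$ the only branch is the ear system itself.

**Theorem 2** *Consider a pendant Honeycomb inequality, and let $U_i$ be the union of the divided R-sets in $A_i$, for $i=1,\dots,L$. Every $x$ that covers a solution of a branch satisfies the inequality.*

**Proof:** Here $g$ is the sum of the cuts $\delta(A_i)$, $i\le L$. We first note that

$$g(w^q_\alpha)\ge2z_{\alpha,q}\quad\text{if $q$ is transversal}, \tag{13}$$

$$g(w^q_\alpha)\ge2\lambda_\alpha\quad\text{if $\alpha(t)=q$ for some terminal $t$ in $W$}. \tag{14}$$

Inequality (13) follows from E1, applied to the two sets $A_i$ that contain the ends of $q$. For transversal $q$, (14) follows from (13) and E3. If both ends of $q$ lie in $A_i$, it follows from E1 and E2, applied to the complement of $A_i$.

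By Lemma 3, it suffices to prove

$$\sum_e\sigma_e(z_\emptyset)+\sum_qg(w^q_\emptyset)\ \ge\ 2\sum_B\rho_B+2(L-1). \tag{15}$$

**a) The large branch.**

Colour the sets $A_1,\dots,A_L$ independently and uniformly at random, giving each part the colour of its set. Each transversal pair is bichromatic with probability $1/2$. So, for some colouring, the bichromatic pairs have total $z_\emptyset$-weight at least $2(L-1)$.

For this colouring, let $g_q=g(w^q)-z_q$ if $q$ is bichromatic, and $g_q=g(w^q)$ otherwise. By (13) and (14), Lemma 4 applies. Adding the weight of the bichromatic pairs to both sides of (6) gives (15).

**b) The branch of a pattern $y$.**

We regard $y$ as a collection of ears. Since $z_\emptyset\in J(y)$, the vector $z_\emptyset$ dominates a convex combination of joins $z'\ge y$. Since $z_\emptyset$ agrees with $y$ on the transversal pairs, so does each of these joins.

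Suppose that $\sigma_e(z_\emptyset)<2$. Then one of these joins has $\sigma_e(z')=0$, so $e$ is on the path of no ear of $y$. Moreover, for each $i$, the only ears of $z'$ leaving the even set $U_i\cap S_e$ are transversal. Hence $U_i\cap S_e$ contains an even number of ends of ears of $y$. This holds for both sides of $e$.

Delete all such edges from $T^\circ$. The path of each ear of $y$ lies in one component of the resulting forest. Call a component *occupied* if it contains such a path, and let $\mathcal C$ be the set of occupied components. For $C\in\mathcal C$, let $k_C$ be the number of sets $U_i$ containing an end of one of its ears.

The number of ends in $U_i$ of the ears of $C$ is even. Indeed, it is the even number $y(\delta(U_i))$, minus an even number for each deleted edge leaving $C$. Thus $C$ has at least $2k_C$ ends, and so at least $k_C$ ears. As $y$ connects $U_1,\dots,U_L$, we also have $\sum_{C\in\mathcal C}(k_C-1)\ge L-1$. By (13),

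$$\sum_{q\text{ transversal}}g(w^q_\emptyset)\ \ge\ 2\sum_{C\in\mathcal C}k_C\ \ge\ 2|\mathcal C|+2(L-1). \tag{16}$$

Root $T^\circ$ at any node. We find $2\rho_B$ units for each node $B$, recalling that $\rho_B\le1$.

- The highest node of an occupied component takes $2$ from the term $2|\mathcal C|$ in (16).
- Any other node of an occupied component takes $2$ from its parent edge $e$, which has $\sigma_e(z_\emptyset)\ge2$.
- Let $B$ lie outside the occupied components, and consider each $q$ with $B\in P(q)$ and $\lambda_{[B\to q]}>0$. This pair is not transversal, for otherwise $y_q=z_{\emptyset,q}>0$ and $B$ would be in an occupied component. If $B$ is the highest node of $P(q)$, it takes $2\lambda_{[B\to q]}$ from $g(w^q_\emptyset)$, by (14) and E4. Otherwise its parent edge $e$ lies in $P(q)$, and it takes this amount from $\sigma_e(z_{[B\to q]})$, by E3 and the parity of $\sigma_e$.

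Each edge is used only by its lower end $B$, and $\sum_q\sigma_e(z_{[B\to q]})=\sigma_e(z_\emptyset)$. Each non-transversal pair is used only by the highest node of its path. So nothing is counted twice, and (15) follows. ♦

We can now state the main result.

**Theorem 3** *For every instance $G$ and every $d\ge1$ there is a rational polyhedron $P_d(G)\supseteq\mathrm{MGRP}(G)$ such that:*

1. *every point of $P_d(G)$ satisfies all the pendant Honeycomb inequalities and all the Honeycomb$_{02}$ inequalities that divide at most $d$ R-sets;*
2. *separation and linear optimization over $P_d(G)$ take time $n^{O(d)}$ times a polynomial in the input length.*

**Proof:** We may assume that $d\le p$. Consider every family $\mathcal U=(U_1,\dots,U_L)$ as above that involves at most $d$ R-sets in total. There are $n^{O(d)}$ families, and each has $n^{O(d)}$ branches.

The vectors $x$ that cover a solution of a given branch form a polyhedron, which is either empty or has recession cone $\mathbb R_+^{E\cup A}$. As in disjunctive programming (Balas, 1979), let $P(\mathcal U)$ be the convex hull of the union of these polyhedra. It is a polyhedron containing all the semitours. Define

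$$P_d(G)=\bigcap_{\mathcal U}P(\mathcal U).$$

Statement 1 follows from Theorems 1 and 2.

By Lemma 2 and (4), each branch has polynomially many variables and can be separated in polynomial time. Each of its constraints has polynomial encoding length. Hence the same is true of the generators of its projection, and of those of $P(\mathcal U)$.

We now use the equivalence of separation and optimization. We can optimize over each branch, and therefore over $P(\mathcal U)$, by taking the best branch. Consequently we can separate over each $P(\mathcal U)$, and so over their intersection. Finally, this allows us to optimize over $P_d(G)$. ♦

Thus, for fixed $d$, whenever a point violates one of the inequalities in Theorem 3, a valid inequality cutting it off is found in polynomial time. One can also intersect $P_d(G)$ with the system equations and the connectivity, R-odd cut and balanced-set inequalities, which are polynomially separable (see Corberán, Mejía & Sanchis, 2005). The resulting bound is at least the one that exact separation of all these families would give.

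## 7 Formulations of polynomial size

When there are few R-odd vertices, the standard inequalities need neither the ellipsoid method nor a bound on $d$. We decompose a semitour into connected pieces instead of ears, and route one unit of flow to each R-set through these pieces. The construction follows the directed flow and directed component formulations for Steiner trees (Wong, 1984; Byrka, Grandoni, Rothvoss & Sanità, 2013).

Let $\Pi$ be a partition of $O$ into two-element sets, which is empty if $O=\emptyset$. A set $S\subseteq V$ is *$\Pi$-closed* if it splits no member of $\Pi$. Such a set is even.

We use nonnegative vectors $x^r\in\mathbb R^{E\cup A}$, for $r\in V$, and nonnegative numbers $y^j_{rv}$, for $r,v\in V$ and $2\le j\le p$. The constraints are

$$x=\sum_{r\in V}x^r, \tag{17}$$

$$x^r(\delta(S))\ge2\sum_{v\in S}y^j_{rv},\qquad\forall r,\ \forall j,\ \forall\ \Pi\text{-closed } S\text{ with } r\notin S, \tag{18}$$

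$$\sum_{r\notin S,\ v\in S}y^j_{rv}\ge1,\qquad\forall j,\ \forall\text{ unions $S$ of R-sets with }V_j\subseteq S\subseteq V\setminus V_1. \tag{19}$$

**Lemma 5** *Every semitour extends to a solution of (17)–(19). Every solution satisfies all the pendant standard Honeycomb inequalities whose nodes are $\Pi$-closed.*

**Proof:** Given a semitour $x$, call *pieces* the components of the graph on $V$ formed by the support of $x$ and the members of $\Pi$.

Initially, declare $V_1$ reached. While an unprocessed piece meets a reached R-set, choose a vertex of the intersection as the *root* of that piece. Then declare reached every new R-set that the piece meets. Since the tour is connected, all pieces are processed and all R-sets are reached.

Let $x^r$ be the restriction of $x$ to the piece with root $r$, or zero if $r$ is not a root. This gives (17).

Tracing back from $V_j$ gives a sequence $(r_1,v_1),\dots,(r_s,v_s)$ in distinct pieces, where $r_h$ is the root of the piece containing $v_h$. Here $r_1\in V_1$, $v_s\in V_j$, and $v_h$ and $r_{h+1}$ lie in the same R-set. Set $y^j_{r_hv_h}=1$ for each $h$, and all the other entries of $y^j$ to zero. Then (19) holds.

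The right-hand side of (18) is $0$ or $2$. If it is $2$, then $S$ splits the piece $Q$ with root $r$. Since $S$ is $\Pi$-closed, $x^r(\delta(S))=x(\delta(S\cap Q))$ is positive. It is even by (1), because $S\cap Q$ is $\Pi$-closed. This proves (18).

For the second statement, recall from Lemma 1 that $F$ is a sum of $K-1$ cuts. Fix $r\in V$. To each $A_i$ not containing $r$, we assign a different term of this sum, whose cut separates $A_i$ from $r$.

- If $i\le L$, we take $\delta(A_i)$.
- If $i>L$, let $e$ be the first edge of the path in $T$ from $A_i$ to the node containing $r$. If $e$ is in $T^\circ$, we take $\delta(S_e)$.
- In the remaining case, $r$ lies in a part of some $A_h$, and $A_i$ is the unique neighbour of this part. We take $\delta(A_h)$, which has not been used, because $r\in A_h$.

For each of the $K-1$ sets $A_i$ not containing $V_1$, choose an R-set $V_{j(i)}\subseteq A_i$. Applying (18) to the assigned cuts, summing over $r$, and using (19), we get

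$$F(x)=\sum_rF(x^r)\ \ge\ 2\sum_{i:\ V_1\not\subseteq A_i}\ \ \sum_{r\notin A_i,\ v\in A_i}y^{j(i)}_{rv}\ \ge\ 2(K-1).$$

♦

**Theorem 4** *Let $G$ have $k$ R-odd vertices. There is a polyhedron containing MGRP$(G)$ that satisfies all the pendant standard Honeycomb inequalities and has an extended formulation of size $O(\mu_k\,pnm)$, where $\mu_0=1$ and $\mu_k=1\cdot3\cdots(k-1)$.*

**Proof:** Fix $\Pi$, $r$ and $j$. Ignore the directions in $G$ and shrink each member of $\Pi$. By the max-flow min-cut theorem, (18) holds if and only if the capacities $x^r$ admit a flow from $r$ delivering $2y^j_{rv}$ to each $v$. This is expressed with $O(m)$ variables and constraints.

Likewise, for fixed $j$, (19) states that the capacities $y^j$ admit a unit flow from $V_1$ to $V_j$ after shrinking the R-sets. This needs $O(n^2)$ variables and constraints. The system for one $\Pi$ therefore has size $O(pnm)$.

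Impose these systems for all the $\mu_k$ choices of $\Pi$, with the same vector $x$. The nodes of any configuration are even, so they are all $\Pi$-closed for some $\Pi$. Lemma 5 completes the proof. ♦

Exponential dependence on $k$ cannot be avoided. To show this we use two results on the perfect matching polytope of the complete graph on $k$ vertices. It is described by nonnegativity, the degree equations, and $x(\delta(S))\ge1$ for all $S$ of odd cardinality (Edmonds, 1965). Each of its extended formulations has $2^{\Omega(k)}$ inequalities (Rothvoss, 2017).

**Theorem 5** *For every even $k\ge4$ there is an instance $G$ with $k+2$ vertices, $k$ of them R-odd, with the following property. If a polyhedron $P\supseteq\mathrm{MGRP}(G)$ satisfies all the K-C inequalities with $K=3$ that divide one R-set, then every extended formulation of $P$ has size $2^{\Omega(k)}$.*

**Proof:** Take a complete graph of required edges on $N\cup\{u,v\}$, where $|N|=k-2$. All its vertices are R-odd. Add two vertices $s,t$, and pairs of opposite non-required arcs along the path $u,s,t,v$. These six arcs form the set $A$.

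For $S\subset N$ of odd cardinality, the sets $M_0=S\cup\{u\}$ and $M_3=(N\setminus S)\cup\{v\}$ are even. Together with $\{s\}$ and $\{t\}$, they define the K-C inequality

$$x((M_0:M_3))+x(A)\ge4. \tag{20}$$

Intersect $P$ with the following constraints:

- $x\ge0$;
- $x=1$ on the arcs $(u,s)$, $(s,t)$ and $(t,v)$;
- $x=0$ on the other arcs, and on all the edges at $u$ or $v$;
- $x(\delta(\{i\}))=1$ for every $i\in N$.

On this section, (20) becomes $x(\delta(S))\ge1$. So the section, read on the edges inside $N$, is contained in the perfect matching polytope.

Conversely, a perfect matching of $N$, added to the required edges, gives a connected graph whose only odd vertices are $u$ and $v$. An Euler trail from $v$ to $u$, followed by the path $u,s,t,v$, is a tour. Hence the section equals the perfect matching polytope. Since only $O(k^2)$ constraints were added, the bound of Rothvoss applies to $P$. ♦

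In particular, $P_1(G)$ can be optimized in polynomial time, although in general it has no extended formulation of polynomial size.

## 8 Conclusions

For every fixed $d$, the pendant Honeycomb inequalities and the Honeycomb$_{02}$ inequalities that divide at most $d$ R-sets can be enforced in polynomial time. The parts, their types and the skeleton are never chosen by the algorithm, and appear only in its analysis. When the number of R-odd vertices is bounded, the restriction on $d$ can be removed for the standard inequalities.

These results are theoretical. The ear system is too large for direct use, and we have made no computational experiments. We have not treated honeycombs that need sequential lifting. Our results also leave open whether the pendant inequalities can be enforced in polynomial time when both the number of divided R-sets and the number of R-odd vertices are unbounded.
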